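# Datastore Subset Selection at Constant Density: Near-Optimal Ratios from 2N Marginal Gains in Constantly Many Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-device language model can be enhanced with a datastore of past cloud interactions, but latency allows only $L$ of the $N$ stored pairs to be kept. Ding et al. (KDD 2024) select them in batches from random samples. With $\lambda N$ marginal gains, they prove the expected ratio $1-1/e-\gamma-e^{-\lambda}$, assuming that every batch is additive up to a factor $1-\gamma$. We remove this assumption and raise the ratio while keeping the batched form. Let $c=L/N$, and let $\rho(c)$ be $1-(1-c)^{1/c}$ for $c\le 1/2$ and $1-(1-c)/(1+2\sqrt{c(1-c)})$ for $c\ge1/2$. For every normalized monotone submodular objective, at most $2N$ exact marginal gains, computed in $O(1/(c\epsilon^2))$ batches, give the expected ratio $\rho(c)-\epsilon$. This requires $L$ to be at least a large constant times $1/(c\epsilon^4)$ and, for $c>1/2$, the value of the full datastore. The number of gains does not depend on $\epsilon$, and at fixed density the number of batches does not depend on $N$. For general monotone submodular objectives at fixed density, polynomially many oracle queries cannot beat $\rho(c)$ by a constant. For $c\le1/2$, the number of gains is optimal up to a factor of about four.

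**Keywords:** Datastore Subset Selection; Submodular Maximization; Query Complexity; Batch Selection

## 1 Introduction

Nearest neighbor language models combine the prediction of a model with retrieval from a datastore [2]. Ding et al. [1] build this datastore on a mobile device from the user's conversations with a cloud model. A large datastore slows generation, so they keep a subset that approximately maximizes a submodular log-likelihood objective. In each of $T$ rounds, their algorithm samples $B$ candidates and keeps the $b$ with the largest marginal gains.

Their guarantee has three limitations. First, it assumes that the pairs in a batch hardly interfere, which can fail when many pairs share a target token. Second, its sampling loss vanishes only if the number of evaluations per pair grows. Third, it is capped at $1-1/e$, although their experiments keep between a quarter and a half of the datastore. At such densities, Filmus, Schwartz, and Smal [3] obtain the larger ratio $1-(1-c)^{1/c}$. Their algorithm, however, repeatedly estimates the whole gradient of the multilinear extension, which forfeits the efficiency of batched sampling.

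We show that batched sampling itself reaches the optimal ratio. For $c\le1/2$, we add a short random warm-up and perturb the gains before taking the top $b$. For $c>1/2$, we evaluate two gains per pair and compare them with a price that changes only between batches.

Our contributions are the following. All of them concern exact marginal gains and expected values.

- We obtain the ratio $\rho(c)-\epsilon$ from $2N$ gains in $O(1/(c\epsilon^2))$ rounds when $L\ge C/(c\epsilon^4)$ for an absolute constant $C$ (Theorem 1). To our knowledge, no published algorithm attains the ratio of [3] with linearly many queries or with constantly many rounds. For $c>1/2$, our ratio is also strictly larger than theirs.
- We replace the batch assumption of [1] by a proof. The interference within batches telescopes over the run (Lemma 3).
- We show that the ratio is optimal in the oracle model at fixed density, and that about $N/2$ gains are necessary for $c\le1/2$ (Theorem 4).

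## 2 Background and Problem

Let $U$ be the datastore of $N$ pairs. Pair $i$ has context $x_i$, key $g(x_i)$, and target token $y_i$. The objective of [1] is

$$f(S)=\sum_{i\in U}\log\Big(1+\sum_{j\in S}w_{ij}\Big),\qquad w_{ij}=\frac{\alpha c_0\,\mathbb 1_{y_i=y_j}\,e^{-d(g(x_i),g(x_j))}}{(1-\alpha)\,p_{\rm DLM}(y_i\mid x_i)},$$

where $\alpha$ is the retrieval weight, $c_0$ is a constant, and $p_{\rm DLM}$ is the on-device model. By [1, Theorem 1], $f$ is normalized ($f(\emptyset)=0$), monotone, and submodular. From now on, $f$ is any function with these three properties.

Write $\Delta(W|S)=f(S\cup W)-f(S)$ and $x_+=\max\{x,0\}$. Let $1\le L<N$ and $c=L/N$. Let $S^*$ be an optimal set of size exactly $L$, and put $\mathrm{OPT}=f(S^*)$. A *round* is a batch of evaluations that are all specified before any is answered. Constants in $O(\cdot)$ are absolute.

Assumption 1 of [1] says that every batch $W$ added to the current set $S$ satisfies

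$$\Delta(W|S)\ge(1-\gamma)\sum_{i\in W}\Delta(i|S).\tag{1}$$

Their Assumption 2 gives access to marginal gains. With $L=bT$ and $\lambda=BT/N$, their main result [1, Theorem 2] is

$$\mathbb E f(S)\ge(1-1/e-\gamma-e^{-\lambda})\,\mathrm{OPT}.\tag{2}$$

We keep Assumption 2 in its exact form. Our theorems do not cover the lower-bound proxy for the gains used in the experiments of [1].

## 3 Design of Batched Datastore Subset Selection

### 3.1 Main Guarantee

Define

$$\rho(c)=\begin{cases}1-(1-c)^{1/c},&0<c\le 1/2,\\[2pt] 1-\dfrac{1-c}{1+2\sqrt{c(1-c)}},&1/2\le c<1.\end{cases}$$

This is larger than $1-1/e$ at every density.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f$ be normalized, monotone, and submodular, let $0<\epsilon<1$, and suppose $L\ge C/(c\epsilon^4)$. A randomized algorithm returns a set $S$ with $|S|\le L$ and*

$$\mathbb E f(S)\ge(\rho(c)-\epsilon)\,\mathrm{OPT}.$$

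*It always uses at most $C/(c\epsilon^2)$ rounds and at most $2N$ exact marginal gains, together with the value $f(U)$ if $c>1/2$.*

The theorem follows from the two designs below. All proofs are in Appendix A.

### 3.2 Perturbed Selection for $c\le1/2$

A round can make progress in two ways. It can increase $f(S)$, or it can select members of $S^*$, so that the missing value is carried by fewer pairs. Ranking by gain alone forgoes the second kind of progress when other pairs look slightly better than the optimal ones.

Algorithm 1 therefore makes two changes to the design of [1].

1. **Perturbed Ranking.** A candidate with gain $m$ receives the score $m^\kappa/V$, where $V$ is uniform on $(0,1)$. The exponent is largest at the end, when selecting optimal pairs has little future benefit.
2. **Random Warm-Up.** The first $t_0$ batches are uniformly random. This bounds the sum of all remaining gains, which in turn pays for later interference.

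For $0\le t\le T$, set

$$n_t=N-tb,\qquad H_t=\sum_{j=t}^{T}\frac b{n_j},\qquad\text{and, for } t\ge1,\qquad \kappa_t=\frac{n_t}{n_{t-1}H_t}.$$

**Algorithm 1: Perturbed Batch Selection**

*Require:* $L=bT$, $B>b$, and $0\le t_0\le T$.

1. Let $S_{t_0}$ be a uniformly random subset of $U$ of size $t_0b$.
2. For $t=t_0+1,\dots,T$:
   - Draw $B$ candidates uniformly from $U\setminus S_{t-1}$, with replacement.
   - Give each draw $e$ the score $\Delta(e|S_{t-1})^{\kappa_t}/V$, using a fresh uniform $V$.
   - Let $W_t$ be the set of pairs in the $b$ highest-scoring draws. Break ties in favor of smaller $V$.
   - Let $S_t$ be $S_{t-1}\cup W_t$, padded arbitrarily to size $tb$.
3. Return $S_T$.

**Algorithm Analysis.** The algorithm evaluates at most $BT=\lambda N$ gains in at most $T$ rounds. Let $Q$ be the $(b+1)$-th smallest of $B$ independent uniform variables on $(0,1)$, and put $\beta=\mathbb E(1-c/(2Q))_+$.

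**Theorem 2.** *If $c\le1/2$ and $T\ge4$, Algorithm 1 satisfies*

$$\mathbb E f(S_T)\ge\Big(\rho(c)-O\Big(\beta+\frac{1+\lambda+t_0}{T}+\chi\Big)\Big)\mathrm{OPT}$$

*in each of the following cases:*

- *(i) $t_0\ge1$ and $\chi=\lambda/(ct_0)$, with no assumption on the batches;*
- *(ii) every $W_t$ satisfies (1), and $\chi=\gamma$.*

*Moreover, $\beta\le\Pr[\mathrm{Bin}(B,c/2)\le b]$, and $\beta\le3/\sqrt b$ whenever $B\ge\lfloor2N/T\rfloor$.*

Case (i) leads to Theorem 1. Case (ii) compares directly with (2). With $t_0=0$ and $2N$ gains, it gives the ratio $\rho(c)-O(\gamma+1/T+1/\sqrt b)$.

Case (ii) also covers very small densities, because (1) holds with $\gamma=0$ when $b=1$. Taking $t_0=0$ and a suitable $B=O(c^{-1}\log(2/\epsilon))$ then gives the ratio $\rho(c)-\epsilon-O(\log(2/\epsilon)/L)$ from $O(N\log(2/\epsilon))$ gains in $L$ rounds.

### 3.3 Priced Selection for $c\ge1/2$

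When most pairs are kept, it also matters how much is lost by deleting a pair. Algorithm 2 maintains the accepted set $X$ and the set $Y$ of pairs not yet rejected. A price $\ell$ steers the acceptance rate toward $c$. Put

$$F=f(U),\qquad\bar\ell=F/L,\qquad B=\lceil N/T\rceil,\qquad j=\lceil N/\sqrt T\rceil,\qquad\sigma=\bar\ell/(B\sqrt T).$$

**Algorithm 2: Priced Batch Selection**

1. Order $U$ uniformly at random. Let $X$ be the first $j$ pairs, and set $Y=U$ and $\ell=0$.
2. Split the other pairs into consecutive batches of size $B$, the last possibly smaller. For each batch:
   - For all $e$ in the batch, compute $\hat a_e=\Delta(e|X)-\ell$ and $\hat d_e=\ell-\Delta(e|Y\setminus\{e\})$.
   - Independently set $z_e=1$ with probability $\theta_e=(\hat a_e)_+/((\hat a_e)_++(\hat d_e)_+)$, and $z_e=0$ otherwise. Here $0/0=1$.
   - Add the pairs with $z_e=1$ to $X$, and remove the other pairs of the batch from $Y$.
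   - Replace $\ell$ by the point of $[0,\bar\ell]$ nearest to $\ell+\sigma\sum_e(z_e-c)$.
3. Return $X$ if $|X|\le L$, and otherwise a uniformly random $L$-subset of $X$.

**Algorithm Analysis.** The algorithm evaluates at most $2N$ gains. It uses at most $T$ rounds, since $F$ can be evaluated with the first batch.

**Theorem 3.** *If $1/2\le c<1$ and $1\le T\le N$, the output $S$ of Algorithm 2 satisfies*

$$\mathbb E f(S)\ge\big(\rho(c)-21/\sqrt T\big)\,\mathrm{OPT}.$$

## 4 Evaluation of the Guarantees

### 4.1 Comparison with Earlier Bounds

**Table 1.** Guaranteed ratios, omitting errors that can be made arbitrarily small for large $N$.

| Method | Evaluations | $c=1/4$ | $c=1/3$ | $c=1/2$ | $c=3/4$ |
|---|---|---|---|---|---|
| Bound (2) of [1], assuming (1) | $2N$ | $0.497-\gamma$ | $0.497-\gamma$ | $0.497-\gamma$ | $0.497-\gamma$ |
| Stochastic greedy [4] | $O(N\log(1/\epsilon))$ | 0.632 | 0.632 | 0.632 | 0.632 |
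| Measured continuous greedy [3, 5] | polynomial | 0.684 | 0.704 | 0.750 | 0.843 |
| Theorem 1 | $2N$ | 0.684 | 0.704 | 0.750 | 0.866 |

The comparison is theoretical. We have not optimized the constants in the error terms, and they give no useful bound for as few as the ten rounds used in [1].

### 4.2 Limits on Further Improvement

**Theorem 4.** *Consider any randomized algorithm that returns a set $S$ of size at most $L$.*

*(i) Suppose it makes at most $q$ value queries, and let $0<\eta<1$. Some normalized monotone submodular $f$ has $\mathrm{OPT}\ge1-\eta$ and*

$$\mathbb E f(S)\le\rho(c)+(q+1)\exp\big(-\eta^2\min\{L,N-L\}/2\big).$$

*(ii) Suppose $c\le1/2$, the algorithm accesses $f$ only through at most $q$ single-pair marginal gains, and its expected ratio is at least $\rho(c)-\epsilon$ on every such $f$. Then $q\ge(1/2-2\epsilon)N-2$.*

These limits concern general submodular objectives. They do not exclude better ratios from algorithms that use the explicit weights $w_{ij}$.

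## 5 Related Work

### 5.1 Fast and Parallel Submodular Maximization

The ratio $1-1/e-\epsilon$ can be reached with $O(N\log(1/\epsilon))$ queries by random sampling [4, 6], and with $O(N/\epsilon)$ queries deterministically [7]. Parallel algorithms reach it with $O_\epsilon(N)$ expected queries and logarithmically many rounds [8, 9]. When the density may tend to zero, a nearly logarithmic number of rounds is necessary [10].

These guarantees stop at $1-1/e$. At fixed density, ours exceeds it with constantly many rounds and a query count independent of $\epsilon$.

### 5.2 Budgets Proportional to the Ground Set

The closest work is [3]. It derives the ratio $1-(1-c)^{1/c}$ from measured continuous greedy [5], and it proves hardness equal to our $\rho(c)$ when $c\ge1/2$ or $1/c$ is an integer. Kuhnle [11] quotes $1-(1-c)^{1/c}$ as tight, referring to Feldman and Kuhnle [12]. Theorem 3 shows that this statement needs $c\le1/2$.

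We include Theorem 4(i) to make optimality self-contained and claim no priority for it. Its proof follows the symmetry gap method [13] and, for $c>1/2$, the instance of [3]. Our contribution is to attain the threshold within the resources of batched sampling.

### 5.3 Techniques

Keeping the largest values of weight divided by a uniform variable is priority sampling [14]. Probabilities proportional to powers of marginal gains appear in $k$-submodular maximization [15].

Algorithm 2 builds on randomized double greedy [16]. A Lagrange price for a cardinality constraint appears in its continuous version [17], and analyses with unequal weights appear in [18, 19]. Controlling batches through the gap between the two marginal gains follows parallel double greedy [20, 21]. The price update is online gradient descent [22], as used for random-order allocation [23].

## 6 Conclusion

At fixed density and for a large datastore, two exact marginal gains per pair and constantly many batches come arbitrarily close to the optimal oracle ratio. No additivity assumption on the batches is needed. Two questions remain open: the exact number of gains required, which lies between about $N/2$ and $2N$ for $c\le1/2$, and the best dependence of the number of rounds on $c$ and $\epsilon$.

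## A Analysis and Proofs

Fix a set $X$, and let $\varphi(j)$ be the expected value of a uniformly random $j$-subset of $X$. Exposing $X$ in random order and applying submodularity shows that $\varphi$ has nonincreasing increments. Since $\varphi(0)=0$, for $1\le j<|X|$ we have

$$\varphi(j)\ge\frac j{|X|}f(X),\qquad\varphi(j+1)-\varphi(j)\le\frac{\varphi(j)}j.\tag{3}$$

### A.1 Analysis of Algorithm 1

We first study one round. There are $n$ available pairs with gains $m_i\ge0$, and the exponent is $\kappa\ge1$. Write $m(A)=\sum_{i\in A}m_i$. Fix a set $A$ of available pairs with $m(A)>0$, and put

$$\mu=\frac1{\kappa c^2n},\qquad\omega=\frac2{cn}-\frac{|A|}{(cn)^2}+\frac{\mu|A|}n.$$

Because $\kappa\ge1$, we have $\omega\le2/(cn)$. The first lemma balances the two kinds of progress.

**Lemma 1.** *Suppose all gains are positive and $\pi_i=\min\{\Lambda,(m_i/M)^\kappa\}/n$ is a probability distribution, where $\Lambda,M>0$. Then*

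$$\frac{\sum_i\pi_im_i}{m(A)}+\mu\,\pi(A)\ge\omega-\frac2{cn}\Big(1-\frac{c\Lambda}2\Big)_+.$$

*Proof.* Let $x_i=m_i/M$ and $\bar x_i=\min\{x_i,\Lambda^{1/\kappa}\}$, so that $n\pi_i=\bar x_i^\kappa$. Put

$$a=\frac1{cn}\sum_{i\in A}\bar x_i,\qquad h=\frac1{cn}\sum_{i\in A}(x_i-\bar x_i),\qquad K=\min\{c\Lambda,2\}.$$

The numbers $\bar x_i^\kappa$ have mean $1$. By Jensen's inequality, the numbers $\bar x_i^{\kappa+1}$ have mean at least $1$. Hence

$$\sum_i\pi_ix_i=\frac1n\sum_i\bar x_i^{\kappa+1}+\frac\Lambda n\sum_i(x_i-\bar x_i)\ge1+c\Lambda h\ge\frac K2(1+2h).$$

Also $m(A)=Mcn(a+h)$. Bernoulli's inequality $\bar x_i^\kappa-1\ge\kappa(\bar x_i-1)$ gives

$$\mu\Big(\pi(A)-\frac{|A|}n\Big)\ge\frac a{cn}-\frac{|A|}{(cn)^2}.$$

Since $K\le2$, the left side in the lemma is at least

$$\frac K{2cn}\Big(\frac{1+2h}{a+h}+a\Big)-\frac{|A|}{(cn)^2}+\frac{\mu|A|}n.$$

The bracket is at least $2$, because $1+2h-(2-a)(a+h)=(1-a)^2+ah\ge0$. Substituting $K=2-2(1-c\Lambda/2)_+$ finishes the proof. □

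**Lemma 2.** *The set $W$ chosen in the round satisfies*

$$\mathbb E\Big[\frac{m(W)}{m(A)}+\mu|W\cap A|\Big]\ge b\omega-\frac{2b}{cn}\Big(\beta+\frac Bn\Big).$$

*Proof.* First suppose all gains are positive. The score $Z$ of one draw has the continuous tail function

$$\Pr[Z>z]=\frac1n\sum_i\min\{1,m_i^\kappa/z\}.$$

Let $z$ be the $(b+1)$-th largest score, and let $Q$ be the value of this tail function at $z$. Then $Q$ is distributed as the $(b+1)$-th smallest of $B$ uniform variables, that is, as $\mathrm{Beta}(b+1,B-b)$. In particular, $\mathbb E[1/Q]=B/b$.

Condition on $z$ and on which draws win. The $b$ winning draws are then independent, each distributed as one draw conditioned on $Z>z$. Each therefore equals pair $i$ with probability

$$\pi_i=\frac{\min\{1,m_i^\kappa/z\}}{nQ}.$$

This is the distribution of Lemma 1 with $\Lambda=1/Q$ and $M^\kappa=zQ$. Put $\xi=\min\{1,b/(nQ)\}$ and $\zeta=(1-c/(2Q))_+$. The conditional probability that $i\in W$ is

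$$1-(1-\pi_i)^b\ge b\pi_i(1-b\pi_i)_+\ge(1-\xi)\,b\pi_i.$$

By Lemma 1 and $\omega\le2/(cn)$, the conditional expectation of the quantity in Lemma 2 is at least

$$(1-\xi)\,b\Big(\omega-\frac{2\zeta}{cn}\Big)\ge b\omega-\frac{2b}{cn}(\xi+\zeta).$$

Now use $\mathbb E\xi\le B/n$ and $\mathbb E\zeta=\beta$.

If some gains vanish, replace each $m_i$ by $m_i+\delta$ and let $\delta\downarrow0$. Almost surely, the ranking eventually equals that of the algorithm with its tie rule. Bounded convergence gives the claim. □

Define the gain and the interference of round $t$ by

$$G_t=\Delta(W_t|S_{t-1}),\qquad I_t=\sum_{i\in W_t}\Delta(i|S_{t-1})-G_t\ge0.$$

The next lemma takes the place of assumption (1).

**Lemma 3.** *If $c\le1/2$ and $t_0\ge1$, then $\sum_{t>t_0}\mathbb EI_t\le\dfrac{2\lambda}{ct_0}\mathrm{OPT}$.*

*Proof.* Let $D(S)=\sum_{i\in U}\Delta(i|S)$. This is nonnegative and nonincreasing in $S$.

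Condition on $S=S_{t-1}$, and let $e_1,\dots,e_B$ be the draws. Let $W^{(p)}$ be the set of pairs in the best $b-1$ draws other than draw $p$. Then $W^{(p)}$ is independent of $e_p$, and always $W^{(p)}\subseteq W_t$. If draw $p$ wins, $W^{(p)}$ consists of the pairs of the other winning draws.

Adding the winners one at a time and applying submodularity gives $G_t\ge\sum_{p\text{ wins}}\Delta(e_p|S\cup W^{(p)})$. Therefore

$$I_t\le\sum_{p=1}^B\big[\Delta(e_p|S)-\Delta(e_p|S\cup W^{(p)})\big],$$

where we have added the nonnegative terms of the losing draws. By independence, term $p$ has expectation

$$\frac{\mathbb E[D(S)-D(S\cup W^{(p)})]}{n_{t-1}}\le\frac2N\,\mathbb E[D(S_{t-1})-D(S_t)].$$

Summing over $p$ and $t$ gives $\sum_t\mathbb EI_t\le(2B/N)\,\mathbb ED(S_{t_0})$. By (3) with $X=U$, we have $\mathbb ED(S_{t_0})\le N\,\mathrm{OPT}/(t_0b)$. Finally, $B/b=\lambda/c$. □

*Proof of Theorem 2.* **The schedule.** Let $\tau=-\ln(1-c)$, so $\tau\le(2\ln2)c$. Each term $b/n_j$ is at most $2c/T$. Summing $b/n_{j-1}\le\ln(n_{j-1}/n_j)\le b/n_j$ over $1\le j\le T$ gives

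$$\tau\le H_0\le\tau+2c/T\le2c\le1.$$

Thus $H_t=H_{t-1}-b/n_{t-1}\le n_t/n_{t-1}$, which means $\kappa_t\ge1$.

Put $\mu_t=H_t/(c^2n_t)$, so $\mu_t\le4/L$. For $t\ge1$ we have $\mu_t=1/(\kappa_tc^2n_{t-1})$ and

$$\mu_{t-1}=\mu_t\Big(1-\frac b{n_{t-1}}\Big)+\frac b{(cn_{t-1})^2}\ge\mu_t.\tag{4}$$

**The potential.** Let

$$R_t=\mathrm{OPT}-f(S_t),\qquad k_t=|S^*\setminus S_t|,\qquad\Psi_t=R_te^{\mu_tk_t}.$$

Here $0\le R_t\le\mathrm{OPT}$. Condition on $S_{t-1}$, and abbreviate $R=R_{t-1}$, $k=k_{t-1}$, $n=n_{t-1}$, and $\mu=\mu_t$. Take $A=S^*\setminus S_{t-1}$ and $J=|W_t\cap A|$. Monotonicity and submodularity give $m(A)\ge R$. So Lemma 2 yields

$$\mathbb E[G_t+I_t+\mu RJ]\ge R\Big(b\omega-\frac4T\Big(\beta+\frac{2\lambda}T\Big)\Big).\tag{5}$$

This holds trivially if $R=0$.

Since $0\le\mu J\le4/T$, we have $1-4/T\le e^{-\mu J}\le1-\mu J+8/T^2$. Padding can only decrease $R_t$ and $k_t$. Hence

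$$\Psi_t\le e^{\mu k}(R-G_t)e^{-\mu J}\le e^{\mu k}\Big(R-G_t-\mu RJ+\frac{8R}{T^2}+\frac{4G_t}T\Big).$$

Apply (5) and $e^{\mu k}\le e^4$. By (4), the main term satisfies

$$Re^{\mu k}(1-b\omega)\le Re^{\mu k-b\omega}=e^{-2b/(cn)}\,\Psi_{t-1}.$$

Removing the conditioning, we obtain

$$\mathbb E\Psi_t\le e^{-2b/(cn_{t-1})}\,\mathbb E\Psi_{t-1}+e^4\Big[\Big(\frac{4\beta}T+\frac{8(\lambda+1)}{T^2}\Big)\mathrm{OPT}+\frac4T\mathbb EG_t+\mathbb EI_t\Big].\tag{6}$$

**Summing over rounds.** By (4), $\Psi_{t_0}\le e^{\mu_0L}\mathrm{OPT}=e^{H_0/c}\,\mathrm{OPT}$. Moreover,

$$\sum_{t=t_0+1}^T\frac b{n_{t-1}}\ge H_0-\frac{2c(t_0+1)}T.$$

When (6) is iterated, the initial term thus contributes at most

$$e^{-H_0/c+4(t_0+1)/T}\,\mathrm{OPT}\le\Big((1-c)^{1/c}+O\Big(\frac{t_0+1}T\Big)\Big)\mathrm{OPT}.$$

The multipliers in (6) are at most $1$, and $\sum_tG_t\le\mathrm{OPT}$. Since $R_T\le\Psi_T$,

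$$\mathbb ER_T\le\Big((1-c)^{1/c}+O\Big(\beta+\frac{1+\lambda+t_0}T\Big)\Big)\mathrm{OPT}+e^4\sum_t\mathbb EI_t.$$

Case (i) follows from Lemma 3. In case (ii) we may assume $\gamma\le1/2$, since otherwise the claim is vacuous. Then (1) gives $I_t\le2\gamma G_t$, so $\sum_tI_t\le2\gamma\,\mathrm{OPT}$.

**The bounds on $\beta$.** Clearly $\beta\le\Pr[Q>c/2]=\Pr[\mathrm{Bin}(B,c/2)\le b]$. If $B\ge\lfloor2N/T\rfloor$, then $B+1\ge2b/c$. The beta distribution then satisfies

$$\mathbb EQ=\frac{b+1}{B+1}\le\frac c2\Big(1+\frac1b\Big),\qquad\operatorname{Var}Q\le\frac{(\mathbb EQ)^2}{b+1}.$$

Hence $\beta\le\mathbb E(2Q/c-1)_+\le1/b+(1+1/b)/\sqrt{b+1}\le3/\sqrt b$. □

### A.2 Analysis of Algorithm 2

*Proof of Theorem 3.* We may assume $F>0$ and $T>441$, so that $j<N$. We will use $\bar\ell\le2F/N$, $B\le2N/T$, and $N/\sqrt T\le j\le2N/\sqrt T$. By (3), $F\le2\,\mathrm{OPT}$.

Reveal the order $e_1,\dots,e_N$ and the decisions one pair at a time. Let $X_t,Y_t$ be the sets after $t$ decisions. Let $z_t$ be the decision for $e_t$, let $\ell_t$ be its price, and let $o_t=\mathbb 1[e_t\in S^*]$. The first $t-1$ steps determine $\ell_t$, and given these steps, the remaining order is uniform.

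Put $r=\sqrt{c/(1-c)}$ and $(w_0,w_1,w_2)=(1,2r,r^2)/(1+r)^2$. These weights sum to $1$ and satisfy

$$w_1+w_2=\rho(c),\qquad w_1c+w_2=c,\qquad w_1\le1/2.$$

Let $O_t=(S^*\cup X_t)\cap Y_t$ and $\Phi_t=w_0f(X_t)+w_1f(O_t)+w_2f(Y_t)$. Then $\Phi_j\ge\rho(c)\,\mathrm{OPT}$ by monotonicity, and $\Phi_N=f(X_N)$.

**One decision.** For a pair $e$ undecided after step $s$, define

$$g_s(e)=\Delta(e|X_s)-\Delta(e|Y_s\setminus\{e\}).$$

By submodularity, this is nonnegative and nonincreasing in $s$.

Fix $t>j$, and let $s(t)$ be the last step before the batch of $e=e_t$. Let $\hat a,\hat d,\theta$ be the values used for $e$. Let $a,d$ be the same expressions as $\hat a,\hat d$, evaluated at $X_{t-1},Y_{t-1}$. Then $a\le\hat a$, $d\le\hat d$, and $\hat a+\hat d\ge0$. Put

$$\delta_t=(\hat a-a)+(\hat d-d)=g_{s(t)}(e)-g_{t-1}(e).$$

Consider $h(S)=f(S)-\ell_t|S|$, and take expectations over the decision for $e$. The values $h(X_{t-1})$ and $h(Y_{t-1})$ change by $\theta a$ and $(1-\theta)d$. For $O_{t-1}$, we use $X_{t-1}\subseteq O_{t-1}\setminus\{e\}\subseteq Y_{t-1}\setminus\{e\}$:

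- If $e\in S^*$, only a rejection changes $O_{t-1}$, and it lowers $h$ by at most $\hat a$.
- If $e\notin S^*$, only an acceptance changes $O_{t-1}$, and it lowers $h$ by at most $\hat d$.

We claim that

$$w_1\max\{(1-\theta)\hat a,\ \theta\hat d\}\le w_0\theta\hat a+w_2(1-\theta)\hat d.$$

If $\hat a,\hat d>0$, this is equivalent to $(\hat a-r\hat d)^2\ge0$. Otherwise the left side is zero and the right side is nonnegative.

The expected weighted change of $h$ over the three sets is therefore at least $-\delta_t$. The weighted change of their sizes is

$$w_0z_t+w_1(z_t-o_t)+w_2(z_t-1)=(z_t-c)-w_1(o_t-c).$$

Summing over $t>j$ gives

$$\mathbb Ef(X_N)\ge\rho(c)\,\mathrm{OPT}+\mathbb E\sum_{t>j}\ell_t(z_t-c)-w_1\mathbb E\sum_{t>j}\ell_t(o_t-c)-\mathbb E\sum_{t>j}\delta_t.\tag{7}$$

We bound the three sums in turn.

**The price.** Fix $\ell^*\in[0,\bar\ell]$. Consider a batch with price $\ell$, next price $\ell'$, and $v=\sum_e(z_e-c)$. Since $|v|\le B$ and projection does not increase the distance to $\ell^*$,

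$$(\ell'-\ell^*)^2\le(\ell-\ell^*)^2+2\sigma(\ell-\ell^*)v+\sigma^2B^2.$$

Let $Z=\sum_{t>j}(z_t-c)$. Sum over the at most $T$ batches, taking $\ell^*=\bar\ell$ if $Z>0$ and $\ell^*=0$ otherwise. On every run,

$$\sum_{t>j}\ell_t(z_t-c)\ge\bar\ell Z_+-\bar\ell B\sqrt T\ge\bar\ell Z_+-\frac{4F}{\sqrt T}.$$

**The random order.** Let $p_t$ be the fraction of $e_t,\dots,e_N$ that lies in $S^*$. It has mean $c$ and variance at most $1/(4(N-t+1))$. Thus

$$\mathbb E[\ell_t(o_t-c)]=\mathbb E[\ell_t(p_t-c)]\le\frac{\bar\ell}2\,\mathbb E|p_t-c|\le\frac{\bar\ell}{4\sqrt{N-t+1}}.$$

Including its factor $w_1$, the second sum in (7) costs at most $\bar\ell\sqrt N/4\le F/(2\sqrt T)$.

**The batching.** Put $\bar g_s=\mathbb Eg_s(e_{s+1})$ for $j\le s<N$, and $\bar g_N=0$. Since the remaining order is uniform, $\mathbb Eg_s(e_t)=\bar g_s$ for all $t>s$. It follows that $\bar g_s$ is nonincreasing and that $\mathbb E\delta_t=\bar g_{s(t)}-\bar g_{t-1}$.

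A batch occupying steps $s+1,\dots,s'$ therefore contributes at most $B(\bar g_s-\bar g_{s'})$. By (3), $\bar g_j\le\mathbb E\Delta(e_{j+1}|X_j)\le F/j$. Telescoping gives

$$\mathbb E\sum_{t>j}\delta_t\le\frac{BF}j\le\frac{2F}{\sqrt T}.$$

**The output.** We have $|X_N|-L=Z+(1-c)j$. By (3), trimming $X_N$ loses in conditional expectation at most

$$\bar\ell\,(|X_N|-L)_+\le\bar\ell Z_++\frac{4F}{\sqrt T}.$$

The two terms $\bar\ell Z_+$ cancel. The remaining losses total $10.5F/\sqrt T\le21\,\mathrm{OPT}/\sqrt T$. □

### A.3 Proof of Theorem 1

For $c>1/2$, apply Theorem 3 with $T=\lceil441/\epsilon^2\rceil$. This is at most $N$ when $C$ is large.

For $c\le1/2$, take $T=\lceil C_1/(c\epsilon^2)\rceil$ and $b=\lfloor L/T\rfloor$, where $C_1$ is a large constant. If $C$ is large relative to $C_1$, then $b\ge C_1/\epsilon^2$. Let $L'=bT$ and $c'=L'/N$, so $c'\ge c/2$.

Run Algorithm 1 with budget $L'$, $B=\lfloor2N/T\rfloor$, and $t_0=\lceil\sqrt{T/c'}\,\rceil\le T$. It evaluates at most $2N$ gains. By Theorem 2(i), its error relative to $\rho(c')$ is

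$$O\big(1/\sqrt b+1/\sqrt{c'T}\big)=O\big(\epsilon/\sqrt{C_1}\big).$$

By (3), the optimum for budget $L'$ is at least $(1-1/b)\,\mathrm{OPT}$. The function $\rho$ extends smoothly to $[0,1/2]$ and $c-c'\le1/b$, so $\rho(c')\ge\rho(c)-O(1/b)$. For large $C_1$, the total error is at most $\epsilon$. □

### A.4 Proof of Theorem 4

**Part (i) for $c\le1/2$.** Put $s=1/c\ge2$. On $[0,1]^2$, define

$$\Gamma(u,v)=\begin{cases}(cu+(1-c)v)^s,&v-u\le\eta,\\ (u+(1-c)\eta)(v-c\eta)^{s-1},&v-u\ge\eta.\end{cases}$$

On the line $v-u=\eta$, the three linear expressions have a common value $w$. Both formulas there have value $w^s$ and gradient $w^{s-1}(1,s-1)$. So $\Gamma$ is continuously differentiable. Since $s\ge2$, both partial derivatives are nonnegative and nondecreasing in each variable within each region. By continuity, this holds on the whole square.

For an $L$-set $O$, let

$$f_O(S)=1-\Gamma(u,v),\qquad u=\frac{|O\setminus S|}L,\qquad v=\frac{|U\setminus(O\cup S)|}{N-L}.$$

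Each marginal gain of $f_O$ is an integral of a partial derivative of $\Gamma$. Hence $f_O$ is monotone and submodular. It is also normalized and at most $1$, and $f_O(O)\ge1-\eta$.

Whenever $v-u\le\eta$, the value $f_O(S)$ equals $\bar f(S)=1-(1-|S|/N)^s$, which does not depend on $O$. Moreover,

$$(1-c)(v-u)=\frac{|S\cap O|}L-\frac{|S|}N.$$

For fixed $S$ and uniformly random $O$, Hoeffding's inequality for sampling without replacement [24] says that the right side exceeds $x>0$ with probability at most $e^{-2Lx^2}$. So $f_O(S)\ne\bar f(S)$ with probability at most $e^{-\eta^2L/2}$.

Fix the random bits of the algorithm and run it on $\bar f$. Except with probability $(q+1)e^{-\eta^2L/2}$ over $O$, the two functions agree on all its queries and on its output. The run on $f_O$ is then identical, and its output has value at most $1-(1-c)^s=\rho(c)$. Averaging over the random bits and $O$ shows that some $O$ satisfies the claim.

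**Part (i) for $c>1/2$.** Split $U$ into fixed sets $P_1$ and $P_2$ of sizes $2L-N$ and $2(N-L)$. Build $f_O$ on $P_2$ with density $1/2$, where $O$ is a random half of $P_2$. With $r=\sqrt{c/(1-c)}$, let

$$f(S)=\Big(1-\frac1r\Big)\frac{|S\cap P_1|}{|P_1|}+\frac1r\,f_O(S\cap P_2).$$

The set $P_1\cup O$ has size $L$ and value at least $1-\eta$.

Let $u_i=|P_i\setminus S|/|P_i|$ for the output $S$. By the preceding argument, $1-f(S)=(1-1/r)u_1+u_2^2/r$ except with probability $(q+1)e^{-\eta^2(N-L)/2}$. The constraint $|S|\le L$ gives $(r^2-1)u_1+2u_2\ge1$. Using $u_2^2\ge2u_2/(1+r)-1/(1+r)^2$, we get

$$1-f(S)\ge\frac{(r^2-1)u_1+2u_2}{r(1+r)}-\frac1{r(1+r)^2}\ge\frac1{(1+r)^2}=1-\rho(c).$$

Averaging as before proves the claim.

**Part (ii).** We may assume $q<N$. Let $f(S)=|S\cap O|$ for a uniformly random $L$-set $O$. A marginal gain reveals at most whether one pair lies in $O$, so we may assume that exactly $q$ distinct pairs are tested.

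The number $Y$ of tested pairs in $O$ is hypergeometric, even for adaptive tests. It has mean $cq$ and variance at most $c(N-q)$. Given the answers, each untested pair lies in $O$ with probability $(L-Y)/(N-q)$. Therefore

$$\mathbb Ef(S)\le\mathbb E\Big[Y+\frac{(L-Y)^2}{N-q}\Big]\le cq+c^2(N-q)+c.$$

Dividing by $\mathrm{OPT}=cN$ gives $\rho(c)-\epsilon\le1-(1-c)(1-q/N)+1/N$. Hence

$$1-\frac qN\le(1-c)^{1/c-1}+2\epsilon+\frac2N.$$

With $s=1/c\ge2$, Bernoulli's inequality gives $(1-c)^{1/c-1}=(1+1/(s-1))^{-(s-1)}\le1/2$. Thus $q\ge(1/2-2\epsilon)N-2$. □
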